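# Exact Computation and Complexity of Schedule-based Transit Equilibrium with Boarding Priority

Claude

*Autonomous unpublished manuscript*

## Abstract

When transit vehicles fill up, priority rules decide who is left behind. Feng et al. (2026) expressed the resulting user equilibrium with implicit priority (UEIP) as a nonlinear complementarity problem (NCP) over all routes, refined it, and gave existence results. We strengthen these results and determine how hard the equilibrium is to compute. For continuous costs and under a no-stranding condition, we prove that a stricter equilibrium exists. This condition replaces their availability assumption, which we show to be insufficient as stated. If costs are also arc-additive and piecewise linear, Lemke's algorithm finds such an equilibrium exactly from a formulation of polynomial size. Our main result is that finding a UEIP in this setting is PPAD-complete, even with flow-independent costs and a constant tolerance. One origin–destination (OD) pair suffices if fares are charged. Two suffice if passengers choose their departure times and minimize travel time. With fixed departure times and two OD pairs, we obtain hardness for the refined equilibrium and for the equilibrium of Harks et al. (2024), which answers their open question. Finally, for time-based costs, we give polynomial algorithms for the NCP with one destination, a common arrival cost and fixed departure times, and for the UEIP with one passenger class.

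## 1 Introduction

On a crowded commuter line, the timetable alone does not tell passengers when they will arrive. A vehicle may reach their stop already full, or its last places may go to people who joined the queue earlier. Passengers respond by changing lines or leaving home sooner, and they displace others in turn. A planner who wants to anticipate these responses needs an assignment model whose equilibrium both exists and can be computed.

### 1.1 Challenges

Two rules govern boarding. Passengers on board keep their places (*continuance priority*), and waiting passengers board first-come-first-served (FCFS). One family of models enforces priority by loading the network explicitly and equilibrating expected costs (Hamdouch et al., 2004). Nguyen et al. (2001) instead attach an available capacity to each way of entering a vehicle, so that passengers compare the costs they actually experience.

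Feng et al. (2026) proved that this second model is equivalent to an NCP. They also introduced a refined equilibrium and an NCP with arc multipliers, and gave existence results for both formulations. Each formulation has a variable for every route, and their algorithms are not guaranteed to reach an equilibrium. They name provably convergent, scalable algorithms as a direction for future work.

The closest computational results are due to Harks et al. (2024), whose model has continuance priority but no FCFS queue. For fixed departure times, they prove existence and give a polynomial algorithm for one commodity and a finite algorithm for several. They leave open the hardness of the multi-commodity problem. With departure-time choice their equilibrium can fail to exist, and to our knowledge a later revision shows that deciding existence is then NP-hard. That does not address the search for an equilibrium known to exist.

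PPAD-hardness is known for related stability problems (Kintali et al., 2009; Király and Pap, 2013), in which preference lists are part of the input. In a transit network with one or two passenger classes, preferences cannot be prescribed so freely. Passengers who share a vehicle can exchange the remainders of their trips, and a reduction must control every route created in this way.

### 1.2 Our contributions

We first strengthen the existence theory. Under a no-stranding condition and continuous costs, there is an equilibrium in which a route can be blocked only where a passenger enters a vehicle (Theorem 1). For arc-additive piecewise-linear costs, which include the costs used by Feng et al., we replace their route-based NCP by a linear complementarity problem (LCP) of polynomial size. Lemke's algorithm always solves it (Theorem 2).

We then locate the boundary of efficient computation. All rows below assume no stranding and flow-independent costs.

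| Passenger classes | Departure time | Cost | Result |
|---|---|---|---|
| One | fixed | travel time and fares | UEIP is PPAD-complete (Theorem 3a) |
| Two | chosen | travel time | UEIP is PPAD-complete (Theorem 3b) |
| Two | fixed | travel time | refined UEIP is PPAD-complete (Theorem 3c) |
| Any number, one destination | fixed | common arrival cost | NCP is solvable in strongly polynomial time (Theorem 4) |
| One | chosen | departure cost plus arrival cost | UEIP is computable in polynomial time (Theorem 5) |

The hardness results are tight in the following sense: dropping the fares from the first row, or one class from the second or third, gives a polynomial problem. The third construction also answers the question of Harks et al. (Corollary 1).

### 1.3 Organization

Section 2 describes the model. Section 3 proves existence and derives the LCP. Section 4 establishes hardness, Section 5 presents the polynomial algorithms, and Section 6 concludes.

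## 2 The Implicit-Priority Model

### 2.1 Problem setting

**Event–activity graph.** We use the acyclic graph $(\mathcal E,\mathcal A)$ of Feng et al. (2026). It has six kinds of arcs.

- An *access* arc joins an origin to a set-out event, which fixes the departure time.
- A *boarding* arc joins a set-out event to a vehicle departure.
- A *riding* arc joins a departure to the next arrival of the same run.
- A *dwelling* arc joins an arrival to the departure of the same run from that stop.
- A *transfer* arc joins an arrival to a departure of another run from that stop, at the same time or later.
- An *egress* arc joins an arrival to a destination.

A riding arc is the only arc leaving its tail and the only arc entering its head. Its capacity is positive and is constant along the run. We call boarding and transfer arcs *entry arcs*. Entry arcs and dwelling arcs together are the *priority arcs*.

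**Routes and flows.** A class $k\in\mathcal K$ has an origin $o_k$, a destination, and a demand $d_k>0$. Its routes are all paths between these two nodes. We assume that each class has a route, and we delete nodes and arcs that lie on no route. Route flows $f_k^r\ge0$ induce arc flows $x_A$ and costs $c_k^r(f)$. A *partial assignment* respects all capacities and has $\sum_r f_k^r\le d_k$ for every $k$. It is *feasible* if all demands are met. Algorithms describe a flow by listing its used routes.

### 2.2 Equilibrium conditions

The arcs entering a departure event are totally ordered by $\preceq$. The dwelling arc comes first, and the entry arcs follow in order of arrival at the stop. If the vehicle has capacity $u$, the *available capacity* of such an arc is

$$q_A(x)=u-\sum_{A'\preceq A}x_{A'}.$$

**Definition 1.** Let $\varepsilon\ge0$. A feasible flow is an *$\varepsilon$-UEIP* if no class $k$ has a used route $r$ and a route $r'$ such that $c_k^{r'}(f)<c_k^r(f)-\varepsilon$ and $q_A(x)>\varepsilon$ on all priority arcs of $r'$.

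It is an *$\varepsilon$-R-UEIP* if this remains true when only the priority arcs of $r'\setminus r$ are tested. It is an *$\varepsilon$-C-UEIP* if it remains true when only the entry arcs of $r'\setminus r$ are tested. We omit $\varepsilon$ when it is zero.

Each notion implies the preceding one. The UEIP is that of Nguyen et al., and the R-UEIP is the refinement of Feng et al. The "C" stands for continuance. Testing capacity only on entering a vehicle follows Harks et al.

Give each entry arc a multiplier $v_A$, and put $v_A=0$ on all other arcs. Write $v(r)=\sum_{A\in r}v_A$, and call $c_k^r(f)+v(r)$ the *generalized cost*. We study the NCP

$$
\begin{aligned}
&0\le f_k^r\ \perp\ c_k^r(f)+v(r)-\mu_k\ge0,\\
&0\le \mu_k\ \perp\ \textstyle\sum_r f_k^r-d_k\ge0,\\
&0\le v_A\ \perp\ q_A(x)\ge0\qquad\text{for entry arcs }A.
\end{aligned}\tag{1}
$$

The refined NCP of Feng et al. differs by also allowing multipliers on dwelling arcs.

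### 2.3 Illustrative examples

**Example 1 (multipliers on dwelling arcs).** A run of capacity 1 visits stops 1, 2, 3, 4. Class 1 travels from 1 to 4, and class 2 from 2 to 4. Each has demand 1 and a private line of ample capacity that costs 10 more than the run.

Put class 2 on the run and class 1 on its private line. The dwelling arc at stop 3 has $q_A=0$, and a multiplier of 10 on that arc solves the refined NCP of Feng et al. Yet the vehicle leaves stop 1 empty, and anyone boarding there could stay on to the end. This flow is an R-UEIP but not a C-UEIP.

**Example 2 (the hypothesis for existence).** Propositions 2 and 5 of Feng et al. assume that, at every *feasible* flow, each class has a route with $q_A>0$ on all priority arcs. This does not suffice.

Take two runs of capacity 1 on disjoint stops $P_1,P_2,P_3,P_4$ and $Q_1,Q_2,Q_3$. Three classes have demand 1 each, and their walking ranges allow exactly the following routes.

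| Class | Cheaper route | Costlier route |
|---|---|---|
| 1 | $P_1\to P_4$ | $Q_2\to Q_3$ |
| 2 | $Q_1\to Q_3$ | $P_2\to P_3$ |
| 3 | $Q_1\to Q_3$ | $P_3\to P_4$ |

Let $z_k$ be the flow of class $k$ on its cheaper route. The capacities of $P_2P_3$, $P_3P_4$ and $Q_2Q_3$ require $z_1\le z_2$, $z_1\le z_3$ and $z_2+z_3\le z_1$. Hence $z=0$ is the only feasible flow. At this flow, every cheaper route has $q_A=1$ on all its priority arcs. The assumption therefore holds, but there is no UEIP. The existence proofs of Feng et al. apply the assumption to a flow that is not yet known to be feasible.

## 3 Analysis of the Model

Call a route *open* if $q_A>0$ on all its entry arcs. We use the following assumptions.

**Assumption 1.** Route costs are continuous and positive on nonnegative flows.

**Assumption 2 (no stranding).** In every partial assignment, each class with unmet demand has an open route.

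**Assumption 3.** All data are rational, and $c_k^r=\sum_{A\in r}c_{k,A}(y)$. Here each $c_{k,A}$ is affine in $y=(y_1,\dots,y_H)$, and $y_h=\max\{0,\ell_h(x)\}$ with $\ell_h$ affine.

Assumption 2 holds, for example, if each class has a slow direct line able to carry the total demand. It also allows demand to exhaust all capacity. Assumption 3 covers the travel times, fares, schedule penalties and crowding terms of Feng et al. It requires no monotonicity.

### 3.1 Existence

**Lemma 1.** If a nonnegative route flow overloads a riding arc, then some entry arc has $x_A>0$ and $q_A<0$.

*Proof.* Take the first overloaded riding arc of that run. The dwelling arc into its tail, if there is one, carries at most the load of the preceding riding arc, so it has $q_A\ge0$. Among the arcs into this tail, the first in priority order with $q_A<0$ is therefore an entry arc, and it carries flow. ∎

**Proposition 1.** Under Assumption 1, every solution of (1) is a C-UEIP and solves the refined NCP of Feng et al.

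*Proof.* If $\sum_r f_k^r>d_k$, then $\mu_k=0$, and positive costs force $f_k=0$, a contradiction. So demands are met exactly. Capacities hold by Lemma 1. Thus $q_A\ge0$ on dwelling arcs as well, which gives the second claim.

For the first claim we argue as in Proposition 4 of Feng et al. Let $r$ be used, and let $q_A>0$ on the entry arcs of $r'\setminus r$. Then $v(r')\le v(r)$. Since $c_k^r+v(r)=\mu_k\le c_k^{r'}+v(r')$, we get $c_k^r\le c_k^{r'}$. ∎

Choose $M$ larger than every route cost on the compact set $\{f\ge0:\sum_r f_k^r\le d_k\ \forall k\}$. The *augmented NCP* is (1) with one extra route for each class, its *bypass*. This is an uncapacitated arc of cost $M$ from the origin to the destination. Like Feng et al., and Aashtiani and Magnanti (1981) before them, we bound the multipliers and then show that the bound is harmless.

For a scalar $z$, the notation $z\in[0,\bar z]\perp F$ means that $0\le z\le\bar z$, that $F\ge0$ if $z<\bar z$, and that $F\le0$ if $z>0$.

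**Lemma 2.** Let Assumption 1 hold. Suppose that a flow on routes and bypasses meets all demands and uses only options of least generalized cost. Suppose also that $v_A\in[0,M]\perp q_A(x)$ for every entry arc. Then the flow solves the augmented NCP, with $\mu_k$ the least generalized cost of class $k$.

*Proof.* It suffices to show that no riding arc is overloaded. Otherwise Lemma 1 gives a used entry arc with $q_A<0$, so $v_A=M$. A used route through this arc then has generalized cost above that of its bypass, a contradiction. ∎

**Theorem 1.** Under Assumption 1, the augmented NCP has a solution. In every solution, a class that uses its bypass has no open route. If Assumption 2 also holds, no bypass is used, so (1) has a solution and a C-UEIP exists.

*Proof.* Consider the product of the demand simplices, including bypasses, with the box $0\le v\le M$. Map each flow coordinate to its generalized cost and each $v_A$ to $q_A(x)$. A variational inequality with a continuous map on a nonempty compact convex set has a solution (Facchinei and Pang, 2003, Corollary 2.2.5). This solution satisfies the hypotheses of Lemma 2.

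If class $k$ uses its bypass, then $\mu_k=M$. An open route would have $v(r)=0$ and hence generalized cost below $M$, which is impossible. By Lemma 1, the flow on the ordinary routes is a partial assignment. Assumption 2 therefore excludes bypass flow. ∎

### 3.2 An equivalent linear formulation

Let Assumption 3 hold. For class $k$, keep only its bypass and the nodes and arcs on its routes. Introduce arc flows $x_{k,A}$, with $x_A=\sum_kx_{k,A}$, and node labels $\pi_{k,E}$. The label of the destination is fixed at zero.

Number the nodes topologically by $t(E)\in\{1,\dots,N\}$, and define recursively

$$X_E=1+\sum_kd_k+\sum_{(E',E)\in\mathcal A}X_{E'}.$$

Choose $Y>0$ larger than every $\ell_h(x)$ when $0\le x_{k,A}\le X_{\mathrm{tail}(A)}$.

Add the same large multiple of $t(\mathrm{head}(A))-t(\mathrm{tail}(A))$ to the cost of each arc $A\in\mathcal A$. This adds a constant to all route costs of a class, so in (1) it changes only $\mu$. We may thus assume that $1\le c_{k,A}(y)\le C$ on $[0,Y]^H$ for some $C$. Put $M=NC$ and $\Pi_E=3M(N+1-t(E))$. All these numbers can be chosen with polynomial bit length.

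Write $\mathrm{in}_k(E)$ and $\mathrm{out}_k(E)$ for the class flow into and out of $E$. Consider the system

$$
\begin{aligned}
x_{k,A}\in[0,X_E]&\ \perp\ c_{k,A}(y)+v_A+\pi_{k,E'}-\pi_{k,E}&&\text{for }A=(E,E'),\\
\pi_{k,E}\in[0,\Pi_E]&\ \perp\ \mathrm{out}_k(E)-\mathrm{in}_k(E)-d_k\mathbf 1_{E=o_k}&&\text{for }E\text{ not the destination},\\
v_A\in[0,M]&\ \perp\ q_A(x)&&\text{for entry arcs }A,\\
y_h\in[0,Y]&\ \perp\ y_h-\ell_h(x)&&\text{for }h=1,\dots,H.
\end{aligned}\tag{2}
$$

It has the form $z\in[0,\bar z]\perp F(z)$ with $F$ affine. It is therefore equivalent to the LCP

$$0\le z\perp F(z)+\kappa\ge0,\qquad 0\le\kappa\perp\bar z-z\ge0,\tag{3}$$

which has $O(|\mathcal K||\mathcal A|+H)$ variables. Meunier and Pradeau (2014) applied complementary pivoting in a similar way to uncapacitated multiclass networks.

**Theorem 2.** Under Assumptions 1 and 3:

1. The class arc flows that solve (2) are exactly those of the solutions of the augmented NCP.
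2. Lemke's algorithm with lexicographic tie-breaking solves (3) in finitely many pivots, using covering vector 1 on the first block and 0 on the second.
3. Solving (2) is in PPAD.

If Assumption 2 also holds, this yields an exact solution of (1) of polynomial bit length, with at most $|\mathcal A|$ used routes per class.

*Proof.* **Part 1.** Take a solution of (2). Its last line gives $y_h=\max\{0,\ell_h(x)\}$.

Suppose that $\pi_{k,E}=\Pi_E$. Every arc has $c_{k,A}+v_A\le2M$, so the first expression in (2) is negative on each arc leaving $E$. Each such arc then carries $X_E$. By the definition of $X_E$, the second expression is positive. This forces $\pi_{k,E}=0$, a contradiction.

Hence $\pi_{k,E}<\Pi_E$, and the second expression is nonnegative. If it were positive, then $\pi_{k,E}=0$. The first expression would be positive on every arc leaving $E$, so $\mathrm{out}_k(E)=0$, again a contradiction.

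Flow is therefore conserved, and $x_{k,A}\le d_k<X_E$. The first expression is then nonnegative on all arcs and zero on used arcs. So any path decomposition uses only options of least generalized cost, and Lemma 2 applies.

Conversely, take a solution of the augmented NCP and replace $v_A$ by $\min\{v_A,M\}$. Any route affected is unused and still costs more than its bypass, so we still have a solution. Let $\pi_{k,E}$ be the least generalized cost from $E$ to the destination. It is at most $2M(N-t(E))<\Pi_E$. With $y_h=\max\{0,\ell_h(x)\}$, system (2) holds.

**Part 2.** Lemke's algorithm works with $w=F(z)+\kappa+z_0\mathbf 1$ and $s=\bar z-z$. It ends either at a solution or on a complementary ray different from the initial ray $z=\kappa=0$ (Cottle et al., 1992, Section 4.4).

Along any ray, $z$ is constant because it is bounded. If some $\kappa_i$ grows, so does $w_i$. Complementarity then gives both $z_i=\bar z_i$ and $z_i=0$, which is impossible. So $z_0$ grows, and eventually $w>0$. This gives $z=0$, then $s>0$, and then $\kappa=0$. The ray is thus the initial one, and the algorithm must end at a solution.

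**Part 3.** The solutions of (2) are the fixed points of $z\mapsto\min\{\bar z,\max\{0,z-F(z)\}\}$. This self-map of a rational box is computed by a circuit using addition, max, min, rational constants and multiplication by rational constants. Finding an exact fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010).

Finally, a basic solution of (3) has polynomial bit length. Theorem 1 and path decomposition give the last claim. ∎

## 4 Hardness of Equilibrium Computation

**Theorem 3.** Fix $\varepsilon\in[0,1/8]$. On instances satisfying Assumptions 1–3, each of the following problems is PPAD-complete.

- **(a)** Find an $\varepsilon$-UEIP with one class and one departure time, when cost is travel time plus nonnegative fares.
- **(b)** Find an $\varepsilon$-UEIP with two classes and departure-time choice, when cost is travel time.
- **(c)** Find an $\varepsilon$-R-UEIP with two classes and one departure time, when cost is travel time.

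Hardness holds even if every line has two stops and one run, every route has at most 12 rides, and all times are integers between 0 and 210.

Membership follows from Theorem 2 and Proposition 1. Hardness passes to every stronger solution concept. In particular, solving (1) or the refined NCP of Feng et al. is PPAD-hard in all three cases. The rest of this section proves the hardness claims with a single network.

### 4.1 The network

We reduce from Pure-Circuit. An instance consists of wires and gates, possibly with cycles. The task is to give each wire a value in $\{0,1,\bot\}$ subject to the following rules.

- A NOT gate has one input and a NOR gate has two. The single output must be 0 if some input is 1, and must be 1 if all inputs are 0.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

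This problem is PPAD-complete even when every wire is the output of exactly one gate and the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

Replace each PURIFY gate by a NOT gate followed by a negating gate with two outputs. Every gate now has one or two inputs and one or two outputs, and it suffices to enforce three conditions.

- **(G1)** If some input is 1, all outputs are 0.
- **(G2)** If all inputs are 0, all outputs are 1.
- **(G3)** If there are two outputs, at least one lies in $\{0,1\}$.

**Trunk lines.** Each trunk line has two stops of its own. Each wire has its own copies of the lines $T_1,\dots,T_4$ and $U_i,V_i$ for $i=1,2,3$. Each gate $g$ has one line $S_g$.

| Line | $T_1$ | $T_2$ | $T_3$ | $T_4$ | $U_i$ | $V_i$ | $S_g$ |
|---|---|---|---|---|---|---|---|
| Capacity | 20 | 21 | 22 | 23 | 16 | 19 | 47 |
| Stage | 1 | 2 | 3 | 4 | 5 | 6 | 7 |

A line of stage $\sigma$ departs at time $20\sigma+10$ and arrives at time $20\sigma+11$.

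**Itineraries.** A wire that is an output of $g$ and an input of $g'$ has the following eleven itineraries, where $i=1,2,3$. The number in parentheses is the itinerary's boarding rank on that line. The last three columns are used in Section 4.3.

| Itinerary $p$ | Trunk lines in order | Color | Level $\lambda(p)$ | $\phi(p)$ |
|---|---|---|---|---|
| $a$ | $T_4\,(1),\ S_g$ | blue | 0 | $-2$ |
| $b$ | $T_1\,(1),\ T_2\,(1),\ T_3\,(1),\ T_4\,(2)$ | red | 0 | 0 |
| $l_i$ | $T_i\,(2),\ V_i\,(1)$ | blue | $i$ | $2i$ |
| $m_i$ | $U_i\,(1),\ V_i\,(2)$ | red | $i$ | $-2$ |
| $n_i$ | $U_i\,(2),\ S_{g'}$ | blue | 0 | 0 |

On the line of a gate, the itineraries $n_i$ of its inputs rank first, in any order. The itineraries $a$ of its outputs follow. All ranks are at most 8.

**Connectors.** Each itinerary has its own connector lines of capacity 48. One leads to its first trunk line, one joins each pair of consecutive trunk lines, and one leads from its last trunk line to a destination stop.

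A connector leaving a trunk line departs when that line arrives. The connector of rank $j$ into a line of stage $\sigma$ arrives at time $20\sigma+j$, so FCFS produces the stated ranks. Origins and destinations have stops of their own, at zero walking time, and no other stop is within their walking range.

Passengers need not follow an itinerary. At the end of a trunk line they may take any connector that leaves it.

Every connector feeds or leaves a trunk line, so it carries at most 47. Every arc onto a connector therefore has $q_A\ge1$.

### 4.2 Reading a circuit solution from a flow

Let $x(G,j)$ be the flow on the connector of rank $j$ into a trunk line $G$ of capacity $u_G$. The itinerary of rank $j$ is *stopped at $G$* if

$$x(G,1)+\dots+x(G,j)\ge u_G-\varepsilon,$$

that is, if its transfer arc onto $G$ has $q_A\le\varepsilon$.

**Lemma 3.** Suppose that a feasible flow has the following two properties.

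- **(P1)** Every itinerary is stopped at one of its trunk lines.
- **(P2)** Passengers who board a line $T_i$ or $U_i$ from its rank-1 connector leave by the connector of the same itinerary.

Give a wire the value 1 if $x(T_4,1)\ge23-\varepsilon$, the value 0 if $x(T_4,1)\le\varepsilon$, and the value $\bot$ otherwise. Then (G1)–(G3) hold.

*Proof.* Let $I_g$ be the total flow that boards $S_g$ from the connectors of its input wires. Fix an input wire of $g$.

**If the wire has value 1, then $I_g\ge47-\varepsilon$.** We have $x(T_4,2)\le\varepsilon$. For $i\le3$, property (P2) shows that everyone on the connector of $b$ leaving $T_i$ goes on to board $T_4$ in rank 2. So this connector carries at most $\varepsilon$. The other connector leaving $T_i$ feeds $V_i$ and carries at most 19.

The load of $T_i$ is thus at most $19+\varepsilon<20-\varepsilon$, and $l_i$ is not stopped there. By (P1), $x(V_i,1)\ge19-\varepsilon$, so $x(V_i,2)\le\varepsilon$.

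Consequently, if $n_i$ is stopped at $U_i$, its connector to $S_g$ carries at least $16-2\varepsilon$. This cannot hold for all three $i$, because $48-6\varepsilon>47$. Some $n_i$ is therefore stopped at $S_g$. Only input itineraries rank ahead of it, so $I_g\ge47-\varepsilon$.

**If the wire has value 0, it contributes at most $3\varepsilon$ to $I_g$.** The load of $T_4$ is at most $22+\varepsilon<23-\varepsilon$. Also $x(T_3,1)\le21<22-\varepsilon$ and $x(T_2,1)\le20<21-\varepsilon$. So $b$ must be stopped at $T_1$, which gives $x(T_1,1)\ge20-\varepsilon$.

By (P2), these passengers follow $b$ as far as $T_4$. Hence $x(V_i,1)\le2+\varepsilon$ for each $i$. The load of $V_i$ is then at most $18+\varepsilon<19-\varepsilon$, so $m_i$ is stopped at $U_i$ and $x(U_i,1)\ge16-\varepsilon$. By (P2), all these passengers continue to $V_i$. At most $\varepsilon$ travels from $U_i$ to $S_g$.

**Condition (G1).** If an input is 1, each output connector into $S_g$ carries at most $\varepsilon$. By (P2), it carries at least the flow $x(T_4,1)$ of its wire. So every output is 0.

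**Condition (G2).** If all inputs are 0, the load of $S_g$ is at most $6\varepsilon+2\cdot23<47-\varepsilon$. The itinerary $a$ of each output must then be stopped at $T_4$. So every output is 1.

**Condition (G3).** If the higher-ranked output is not 1, its itinerary $a$ is stopped at $S_g$. The connector of the other output then carries at most $\varepsilon$, and that output is 0. ∎

Property (P2) still lets passengers of rank 2 switch itineraries. The increasing capacities along $b$ ensure that they cannot stop $b$ by doing so.

### 4.3 Proof of Theorem 3

Let $J$ be the number of itineraries. Each class receives demand $48J+1$ and a direct line of capacity $48J+2$, departing at time 0. In every partial assignment the direct line has $q_A\ge1$, so Assumption 2 holds. In every feasible flow it is used, because the other lines leaving the origin carry at most $48J$. It remains to complete each instance and verify (P1) and (P2).

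**Case (a).** There is one origin and one destination, and colors are ignored. First connectors leave the origin at time 0, and last connectors arrive at time 200. The direct line arrives at time 201 and has fare 48.

Give the origin stage 0 and the destination stage 8. Trunk lines are free. The fare of a connector is 6 times the difference of the stages it joins, plus a *surcharge*. For $p\ne b$, the first connector of $p$ has surcharge $-\phi(p)$ and the middle connector has surcharge $\phi(p)$. All other surcharges are zero. The resulting fares are nonnegative.

A route through trunk lines costs 248 plus its total surcharge, which is an even integer. The direct route costs 249. Each itinerary costs 248 and the direct line is used, so (P1) holds.

Because the direct line has $q_A\ge1$, no used route has positive total surcharge. But every route that violates (P2) has one.

- A violation at $T_4$ starts on $a$ and ends on $b$. Its total is 2.
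- A violation at $U_i$ starts on $m_i$ and continues to a gate line. Its total is 2.
- A violation at $T_i$ with $i\le3$ starts on $b$ or on some $l_h$ with $h<i$, and continues to $V_i$. Its total is $2i$ or $2(i-h)$.

Thus (P2) holds.

**Case (b).** Each color has its own origin, destination and class. The first connector of $p$ leaves the origin of its color at time $2\lambda(p)$. Its last connector reaches the destination of its color at time $200+2\lambda(p)$. Passengers may set out at any integer time from 0 to 6. The direct lines arrive at time 201.

Each itinerary can be traveled in time 200, so (P1) holds. A route whose first connector belongs to $p$ and whose last belongs to $p'$ takes at least $200+2(\lambda(p')-\lambda(p))$. Comparing with the direct line, every used route of this kind satisfies

$$p\text{ and }p'\text{ have the same color},\qquad\lambda(p')\le\lambda(p).\tag{4}$$

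Condition (4) implies (P2). A violation at $T_4$ starts blue and ends red. A violation at $U_i$ starts red and ends blue, since all itineraries on a gate line are blue. A violation at $T_i$ with $i\le3$ starts at a level below $i$ and ends at level $i$.

**Case (c).** Keep the classes and last connectors of case (b), but let everyone set out at time 0. The direct lines now arrive at time 210.

Give each itinerary $p$ a private stop. A *feeder* of capacity 48 leaves the origin of its color at time 0 and reaches this stop at time 1. Two lines leave the stop at time 1. One is the first connector of $p$. The other is a *fallback* of capacity 49, which reaches the destination at time $201+2\lambda(p)$. The arc onto the fallback always has $q_A\ge1$.

The feeder followed by the fallback is faster than the direct line, which is used. So the feeder carries at least $48-\varepsilon$. The first connector carries at most 47, so the fallback is used.

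In an $\varepsilon$-R-UEIP, the arc onto the feeder is not tested when a passenger switches between two routes that share it. Passengers on the fallback would save one time unit by following $p$, so (P1) holds. Passengers on the first connector can always switch to the fallback, so (4) holds, and with it (P2).

Each construction takes polynomial time. The longest route uses a feeder, five trunk lines and six connectors. Lemma 3 completes the reduction. ∎

### 4.4 Continuance priority alone

In the model of Harks et al. (2024), each commodity has a fixed departure time and an outside option, and passengers minimize travel time. A path $r'$ is an available alternative to $r$ if each vehicle segment onto which $r'$ boards is either not full or part of $r$. A feasible flow is an equilibrium if no used path has a cheaper available alternative.

**Corollary 1.** Finding an equilibrium in this model is PPAD-hard with two commodities.

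*Proof.* Use the instance of case (c), with outside options that cost more than 210. They are unused, because the direct lines never fill.

Give each trunk line of stage $\sigma$ a separate boarding stop for each rank. It visits the $j$-th at time $20\sigma+j$, and the connector of rank $j$ ends there. No other vehicle leaves these stops, so the load after the $j$-th is $x(G,1)+\dots+x(G,j)$.

Boarding in rank $j$ is therefore denied exactly when the itinerary is stopped, with $\varepsilon=0$. A shared feeder is again exempt from the test. The argument for case (c) and Lemma 3 apply unchanged. ∎

## 5 Polynomial-Time Solution Algorithms

Without fares and crowding, the costs of Feng et al. take the form $\alpha(\text{access arc})+\beta(\text{egress arc})$ for each class. We call such costs *time-based*. Throughout this section, data are rational and Assumptions 1 and 2 hold.

### 5.1 One destination

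With fixed departure times, $\alpha$ is a constant for each class. The following algorithm computes the multipliers of (1) as well as the flow.

**Theorem 4.** Suppose that all classes share a destination and that $c_k^r=\alpha_k+\beta(e)$, where $e$ is the egress arc of $r$. Then (1) can be solved in strongly polynomial time, using $O(|\mathcal A|)$ maximum-flow computations.

*Proof.* Merge classes with the same origin, and split their flow proportionally at the end. Give each origin a bypass, treated as an egress arc whose $\beta$ exceeds that of all ordinary egress arcs.

**Algorithm.** We maintain a flow, initially zero, and a set $S$, initially all nodes except the destination. The residual graph has node set $S$. For each arc inside $S$, it contains a forward copy unless the arc is a full riding arc, and a backward copy if the arc carries flow. A node is *reachable* if a residual path leads to it from an origin with unsent demand.

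To *fill* an arc leaving $S$, send unsent demand along augmenting paths to its tail and then across it. Stop when the tail is unreachable or, if the head is a departure event, when the inflow of that event reaches the vehicle capacity. This is one maximum-flow computation, and it makes no new node reachable. To *trim*, remove all unreachable nodes from $S$.

There is one round for each egress arc $e$, in nondecreasing order of $\beta(e)$.

1. If the tail of $e$ is in $S$, fill $e$ and trim.
2. While some riding arc leaves $S$, remove its tail $E$ from $S$ and cancel the flow into $E$ along paths back to the origins. Then fill the arcs from $S$ into $E$ in priority order, and trim.

Each arc is filled at most once, which gives the running time.

**Invariants.** We claim that the following hold after every trim.

- **(I1)** The flow is conserved and respects capacities, and every origin with unsent demand is in $S$.
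- **(I2)** No arc entering $S$ carries flow.
- **(I3)** Every arc leaving $S$ is an egress arc whose round has not come, a full riding arc, or an entry arc with $q_A=0$.

Within $S$, an arc from an unreachable node to a reachable one is empty, and an arc in the opposite direction is a full riding arc. This settles Step 1 and all arcs cut by a trim.

In Step 2, the riding arc leaving $E$ is full by (I3). By (I2), all flow into $E$ follows paths inside $S$. Refilling restores the full inflow. Otherwise the tails of all arcs from $S$ into $E$ would be unreachable, so the inflow would be maximum, although it was larger before the cancellation. Hence (I1) and (I2) persist.

Now take an arc $A$ into $E$ whose tail survives the trim. That tail was reachable when the filling of $A$ ended, so the filling ended with $q_A=0$. Suppose that $A$ is a dwelling arc. It then carries the whole vehicle load. The only arc into its tail is a full riding arc, and the other arcs out of its tail are empty. The tail is thus unreachable, a contradiction. So $A$ is an entry arc, and (I3) persists.

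After each trim, the flow on any arc with an end outside $S$ is final, except on egress arcs awaiting their round. In particular, the equalities $q_A=0$ in (I3) remain valid. After the bypass rounds, no origin is left in $S$. So all demand has been sent, and $S$ is empty.

**Multipliers.** Let $\pi(E)$ be the value of $\beta$ in the round in which $E$ leaves $S$. For each non-egress arc $A=(E,E')$, set $v_A=\max\{0,\pi(E)-\pi(E')\}$.

If $v_A>0$, then $A$ leaves $S$ at the end of some round. By (I3) and the termination of Step 2, it is an entry arc with $q_A=0$. If $A$ carries flow, (I2) gives $\pi(E)\ge\pi(E')$. For an egress arc $e$, we have $\pi(\mathrm{tail}(e))\le\beta(e)$, with equality if $e$ is used.

Summing along a route $r$ from $o_k$ with egress arc $e$ gives $\beta(e)+v(r)\ge\pi(o_k)$. Equality holds on every route of a path decomposition. As in Theorem 1, Assumption 2 excludes bypass flow. Hence $\mu_k=\alpha_k+\pi(o_k)$ completes a solution of (1). ∎

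### 5.2 One class with departure-time choice

Loading routes greedily in priority order is the idea behind the single-commodity algorithm of Harks et al. To handle departure-time choice, we add quotas controlled by one continuous parameter.

**Theorem 5.** For one class with time-based costs, an exact UEIP can be found in polynomial time.

*Proof.* Scale the capacities and the demand $d$ to integers, and let the integer $B$ exceed the sum of the capacities of all riding arcs. List the $L$ pairs (access arc, egress arc) in nondecreasing order of $\alpha+\beta$. For $\theta\in[0,LB]$, give the $j$-th pair the quota

$$\min\{B,\max\{0,\theta-(j-1)B\}\}.$$

Fix an order of the egress arcs with nondecreasing $\beta$, and order routes first by their egress arc. To compare two routes with the same egress arc, trace them backward until they separate. This happens at a departure event, and the route with higher priority there comes first.

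In this order, give each route as much flow as the remaining capacities and the remaining quota of its pair allow. Let $D(\theta)$ be the total flow. Let $\gamma$ be the cost of the first pair whose quota is below $B$, with $\gamma=\infty$ if there is none. Every used route costs at most $\gamma$.

**No route of cost below $\gamma$ is open.** Let $r$ be such a route. Its quota $B$ cannot be exhausted, so just after its turn one of its riding arcs is full. Let $E$ be the tail of the first such arc, and let $A$ be the arc of $r$ into $E$.

Suppose that $q_A>0$ at this moment. Then some earlier used route $r'$ enters $E$ with lower priority. Let $r''$ follow $r$ up to $E$ and $r'$ afterwards. The route $r''$ precedes $r'$. It costs no more than $r$, because the egress arc of $r'$ comes no later than that of $r$.

So $r''$ also had a full riding arc just after its own turn. This arc cannot lie before $E$, by the choice of $E$. It cannot lie on $r'$, which received flow later. This contradiction shows that $q_A=0$. Moreover, $A$ is an entry arc, since otherwise the preceding riding arc of $r$ would be full.

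It follows that any $\theta$ with $D(\theta)=d$ gives a UEIP. At $\theta=LB$ no route is open, so $D(LB)\ge d$ by Assumption 2. Also $D(0)=0$. The function $D$ is continuous and piecewise linear, being a finite composition of affine maps, minima and maxima.

**Evaluating $D$.** Let $m$ be one more than the number of riding arcs. Each used route fills a riding arc or exhausts the single partial quota, so at most $m$ routes are used.

To find the next used route, examine the egress arcs in order. For each, mark the nodes that can be reached from access arcs with remaining quota while avoiding full riding arcs. If the tail of the egress arc is marked, trace backward from it, always taking the arc of highest priority with a marked tail. This takes polynomial time.

**Solving $D(\theta)=d$.** Each positive route flow equals a capacity or the partial quota, minus a sum of earlier route flows. By induction, every linear piece of $D$ has integer coefficients and a slope of absolute value below $2^m$.

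Bisect while maintaining $D(\theta^-)<d\le D(\theta^+)$, until $\theta^+-\theta^-<4^{-m}$. The smallest root in $(\theta^-,\theta^+]$ lies on a piece of positive slope, so its denominator is below $2^m$. It is the only such fraction in the interval, and continued fractions recover it in polynomial time. ∎

## 6 Conclusion

This paper has taken the implicit-priority model from formulation and existence to exact computation. Under the no-stranding condition and continuous costs, an equilibrium exists that never blocks a passenger already on board. For arc-additive piecewise-linear costs, complementary pivoting finds it without enumerating routes. Unless every problem in PPAD is solvable in polynomial time, no polynomial algorithm can do so in general, even approximately and for one OD pair with fares. For time-based costs, we have given polynomial algorithms in two cases directly adjacent to the hard ones.

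Two nearby cases remain open. The first is the R-UEIP for one class with time-based costs and departure-time choice. The second is the unrefined UEIP for two classes with fixed departure times and travel-time costs. We have also not tested the algorithms numerically, and the number of pivots needed on real timetables remains to be measured.
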